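# Finding Influential Nodes without Storing the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of a dynamic network must be remembered in order to find its influential nodes. The network has $n$ nodes, follows the linear threshold model, and is given as a stream of edge weight updates that may be read several times. We consider the top-$k$ and the threshold versions of the problem, both with a small relative error. For the top-$k$ version, every rank costs exactly one pass. With nearly linear memory, $k$ passes are sufficient and necessary for all $k\le\frac12\log\log n$. In particular, the most influential node can be tracked in $\tilde O(n)$ bits, while tracking the top two needs $\Omega(n^2)$ bits. For the nodes whose influence reaches a threshold $T$, the optimal memory with $p$ passes is $\tilde\Theta(n(n/T)^{1/p})$. The algorithm attaining this bound replaces the usual collection of independent RR sets by a single RR set that is rerouted continuously.

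## 1 Introduction

Many services learn who is influential from a log of interactions. For example, a microblogging site may suggest accounts to a newcomer on the basis of its retweet log. The site can afford a small record for every user. A record for every pair of users who have interacted is far more expensive.

Yang, Wang, Pei and Chen [19] modeled such a log as a stream of edge weight updates. They showed how to track the nodes of influence at least $T$, and the $k$ most influential nodes, by maintaining random reversely reachable (RR) sets. Their algorithms keep the whole graph in memory, and they give this as one reason why the problem differs from finding heavy hitters in a stream. It is natural to ask whether the graph is really needed, and how much memory can be saved by reading the log again.

We answer these questions under the Linear Threshold (LT) model. In the following summary, the relative error is a constant and $\tilde O$ hides powers of $\log n$.

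* **Top-$k$ nodes.** With $k$ passes, $\tilde O(nk)$ bits suffice (Theorem 4). With $k-1$ passes, $n^{1+2^{-k}}$ bits are necessary for $2\le k\le\frac12\log\log n$ (Theorem 6). For $k=2$, one pass needs $\Omega(n^2)$ bits (Theorem 5).
* **Nodes above a threshold.** With $p\le\log n$ passes, $\tilde O(n(n/T)^{1/p})$ bits suffice (Theorem 2). This is optimal up to logarithmic factors for all $16\le T\le n/2$ (Theorem 3).

The algorithms allow cycles, arbitrarily long influence paths and weight decreases. The lower bounds use only acyclic networks and unit weight increases.

There are two main difficulties. In the threshold task, a rarely used edge can determine the influence of a node, so edges must be sampled unevenly. The resulting errors must not accumulate along a path of up to $n$ nodes that dies when it meets itself. We handle this by applying the rerouting operation of [19] to a network that is *not* changing. In the top-$k$ task, a hard instance may contain only $k$ nodes of large influence, so they cannot be hidden among many similar nodes. We hide them by letting each important edge receive its weight in small pieces.

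Section 2 discusses earlier work and Section 3 fixes the model. Section 4 analyzes the rerouting process. Sections 5 and 6 treat the threshold task and the top-$k$ task, and Section 7 concludes. The study is theoretical and reports no experiments.

## 2 Related Work

Kempe et al. [11] gave the live-edge description of the LT model, and Borgs et al. [3] introduced polling by RR sets. Ohsaka et al. [13] and Yang et al. [19] maintained RR sets under updates. Yang et al. [20] later obtained relative errors for the top-$k$ task, and we adopt their form of guarantee. Peng [14] studied the update time of dynamic influence maximization. All these methods assume access to a stored graph. We know of no earlier trade-off between passes and memory for influence spread.

Sadeh et al. [15] noted that polling for influence maximization uses only a few samples at each node. The case $k=1$ of Theorem 4 is essentially this observation. Storing a stack of sampled neighbors at every node is a folklore way to simulate random walks in a stream [6], and it yields the case $p=1$ of Theorem 2. Chen et al. [4] simulated an $L$-step walk in two passes and $\tilde O(n\sqrt L)$ bits. Such bounds depend on the total length of the walks, which for polling can be of order $n^2/T$.

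Feng et al. [7] recently approximated two-terminal reliability on a stored graph with independent edges. They estimate reachability probabilities in decreasing order and rely on Harris's inequality. Our threshold algorithm also proceeds from large probabilities to small ones, and Lemma 1(a) is an LT counterpart of that inequality. Deriving tail bounds from a Dirichlet form by the Feynman–Kac formula is a standard method [18].

Our lower bounds build on pointer chasing [8, 12]. The layered instance of Theorem 3 is adapted from [4]. Assadi et al. [1] introduced the idea of hiding each pointer in an instance of set intersection. Theorem 6 uses many players for each pointer, so that the hidden edge carries a large share of the influence. Its analysis uses the Hellinger distance techniques of Bar-Yossef et al. [2] and Jayram [10].

## 3 Preliminaries

In this section, we describe the influence model and the streaming model. Table 1 collects the main notation, and $\log$ has base 2.

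| Notation | Description |
|---|---|
| $w_{uv}$, $W_v$ | Weight of the edge $(u,v)$, total weight of $v$ |
| $P(x,y)$ | Probability that $x$ picks $y$ as its previous node |
| $\omega$, $R$ | The picks of all nodes, and the resulting RR set |
| $I_u$, $q_u$ | Influence spread of $u$, and $q_u=I_u/n$ |
| $I^k$ | The $k$-th largest individual influence |
| $p$, $S$ | Number of passes, memory in bits |

*Table 1: Main notation.*

### 3.1 Linear Threshold Model and Polling

Let $V$ be a set of $n$ nodes with weights $w_{uv}\ge0$, where $w_{vv}$ is the self-weight of $v$. Let $W_v=\sum_u w_{uv}$. Every node $x$ independently picks a *previous node* $\omega(x)$, which equals $y$ with probability $P(x,y)=w_{yx}/W_x$. A node with $W_x=0$ picks itself, and no sampling is needed for it. A *follower* of $y$ is a node whose only incoming edge is from $y$.

Let $h_u(x)$ be the probability that $u$ occurs in the sequence $x,\omega(x),\omega(\omega(x)),\dots$. The influence spread of $u$ is $I_u=\sum_{x\in V}h_u(x)\ge 1$ [11].

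We add a virtual node $s$ with $P(s,y)=1/n$ for all $y\in V$, and put $R=\{s,\omega(s),\omega(\omega(s)),\dots\}$. Apart from $s$, this is the RR set generated by one poll. Thus $q_u=\Pr\{u\in R\}=I_u/n$, and $q_s=1$. Whether $x\in R$ does not depend on $\omega(x)$. For a sequence of nodes $\gamma$, let $[\gamma]$ be the event that each node of $\gamma$ before the last picks its successor in $\gamma$.

**Lemma 1.** *(a) $q_x\,h_u(x)\le q_u$. (b) $\sum_x q_xP(x,y)\le 2q_y$.*

*Proof.* (a) The case $x=s$ is trivial. Otherwise, let $\beta$ range over the simple paths from $x$ to $u$. The events $[\beta]$ are disjoint and have total probability $h_u(x)$. The event that $R$ meets $\beta$ has probability at least $q_x$. It depends only on the picks of nodes outside $\beta$, so it is independent of $[\beta]$. The two events together imply $u\in R$. Sum over $\beta$.

(b) The sum is the expected number of nodes of $R$ that pick $y$. This number is zero unless $y\in R$. If $y\in R$, only the node just before $y$ and the last node of $R$ can pick $y$. ∎

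### 3.2 Influence in Update Streams

All weights start at zero. An update $(u,v,\pm,\Delta)$ changes $w_{uv}$ by $\pm\Delta$, and weights remain nonnegative integers. The error parameter is $0<\epsilon\le\frac12$. The weights, the length of the stream and $1/\epsilon$ are at most $n^{O(1)}$. An algorithm reads the stream $p$ times in the same order, keeps $S$ bits, and computes its answer from its final memory state. The two tasks are as follows.

* **Threshold task.** Given $1\le T\le n$, return a set that contains every $u$ with $I_u\ge T$ and no $u$ with $I_u<(1-\epsilon)T$.
* **Top-$k$ task.** Do the same with the unknown value $I^k$ in place of $T$.

Our algorithms succeed with probability at least $1-1/n$. Our lower bounds hold for $\epsilon=\frac12$ and success probability $\frac23$. The one-pass algorithms need not know where the stream ends, so they can be queried while it runs.

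**Fact 1.** *Estimates with $|\hat I_u-I_u|\le\frac\epsilon4\max(I_u,T)$ for all $u$ solve the threshold task. If they satisfy this bound with $T=I^k$, they solve the top-$k$ task.*

*Proof.* For the first task, return the nodes with $\hat I_u\ge(1-\frac\epsilon4)T$. For the second, the $k$-th largest estimate $\hat I^k$ lies in $(1\pm\frac\epsilon4)I^k$, and we return the nodes with $\hat I_u\ge(1-\frac\epsilon2)\hat I^k$. ∎

**Fact 2 (Jayaram and Woodruff [9]).** *Let a nonzero vector $z$ of dimension $n^{O(1)}$ be given by $n^{O(1)}$ signed integer updates of size $n^{O(1)}$. For every constant $c$, one pass and $\log^{O(1)}n$ bits suffice to draw an index whose law is within total variation distance $n^{-c}$ of $(|z_i|/\|z\|_1)_i$.*

We use polynomially many independent copies of this sampler, so we treat the samples as exact.

## 4 Rerouting a Single RR Set

In this section, we estimate all influences from one RR set. The intuition is that an edge between two influential nodes is on the path often and can be resampled slowly. An edge at a node of small influence should be tried more often than its weight suggests, and then dropped quickly.

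### 4.1 The Rerouting Process

Give each node $x\in V\cup\{s\}$ a rate $r_x>0$, and define
$$r_{xy}=r_x+r_y,\qquad \lambda_x=\sum_yP(x,y)\,r_{xy},\qquad Q(x,y)=\frac{P(x,y)\,r_{xy}}{\lambda_x}.$$
Start from picks $\omega$ drawn as in Section 3.1, and run the following Markov chain for one unit of time. Every node $x\in R$, at rate $r_{x\omega(x)}$, replaces $\omega(x)$ by a fresh sample from $Q(x,\cdot)$. Nodes outside $R$ keep their picks. Let $F(u)$ be the total time during which $u\in R$.

The product $P(x,y)\,r_{xy}\,Q(x,z)=\lambda_xQ(x,y)Q(x,z)$ is symmetric in $y$ and $z$, and changing $\omega(x)$ does not affect whether $x\in R$. Hence the chain is reversible with respect to the law of $\omega$, and $nF(u)$ is an unbiased estimator of $I_u$.

Let $\mathcal L$ be the generator of the chain. For a real function $g$ of $\omega$, let $g_x$ be the average of $g$ over $\omega(x)\sim Q(x,\cdot)$, with all other picks fixed. The Dirichlet form is
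$$\mathcal E(g)=-\mathbb E[g\,\mathcal Lg]=\mathbb E\sum_{x\in R}r_{x\omega(x)}\,(g-g_x)^2. \tag{1}$$

### 4.2 Accuracy

Fix $0<\theta\le1$ and $K\ge3$, and put $\Lambda=1+\ln(1+1/\theta)$. For the rest of this section, assume that
$$r_x\ge \frac{K}{\max(q_x,\theta)}\quad\text{for all }x. \tag{2}$$

**Lemma 2.** *Fix $u\in V$. Let $f$ be the indicator of $u\in R$, and let $\mu=\max(q_u,\theta)$. For $0<\alpha\le\frac12$, either sign, and every $g$,*
$$\mathbb E\big[g^2\,(\pm(f-q_u)-\alpha f)\big]\le\frac{12\Lambda\mu}{\alpha K}\,\mathcal E(g).$$

*Proof.* For $z\in[0,1]$, define
$$\psi(z)=\pm z-\frac\alpha\Lambda\,(z+\mu)\ln(1+z/\mu).$$
The derivative of $(z+\mu)\ln(1+z/\mu)$ lies in $[1,\Lambda]$. Therefore
$$\pm z-\alpha z\le\psi(z)\le\pm z,\qquad |\psi'|\le\tfrac32,\qquad \psi''(z)=-\frac{\alpha}{\Lambda(z+\mu)}.$$
So it suffices to bound $\mathbb E[g^2(\psi(f)-\psi(q_u))]$.

We reveal $R$ one step at a time. For a sequence $\gamma$ from $s$ with $\Pr[\gamma]>0$, write $M_\gamma=\mathbb E[f\mid[\gamma]]$ and $G_\gamma=\mathbb E[g^2\mid[\gamma]]^{1/2}$. Let $\Gamma$ be the set of those $\gamma$ that are simple and avoid $u$, and let $x$ denote the last node of $\gamma$. An extension $\gamma y$ either belongs to $\Gamma$ or determines $f$. Since $G_\gamma^2=\sum_yP(x,y)G_{\gamma y}^2$, telescoping gives
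$$\mathbb E[g^2(\psi(f)-\psi(q_u))]=\sum_{\gamma\in\Gamma}\Pr[\gamma]\sum_yP(x,y)\,G_{\gamma y}^2\,d_y, \tag{3}$$
where $d_y=\psi(M_{\gamma y})-\psi(M_\gamma)$.

Fix $\gamma$, and put $\Delta_y=M_{\gamma y}-M_\gamma$ and $\sigma_y=M_{\gamma y}+M_\gamma+2\mu$. Then $|d_y|\le\frac32|\Delta_y|\le\frac32\sigma_y$. Since $\sum_yP(x,y)\Delta_y=0$, Taylor's theorem gives
$$\sum_yP(x,y)\,d_y\le-\frac{\alpha}{2\Lambda}\sum_yP(x,y)\frac{\Delta_y^2}{\sigma_y}.$$
Let $a=\mathbb E[g_x^2\mid[\gamma]]^{1/2}$ and $e_y=G_{\gamma y}-a$. Expanding $(a+e_y)^2$, the inner sum in (3) is at most
$$\sum_yP(x,y)\Big(-\frac{\alpha a^2\Delta_y^2}{2\Lambda\sigma_y}+3a|e_y\Delta_y|+\frac32\sigma_ye_y^2\Big)\le\frac{6\Lambda}\alpha\sum_yP(x,y)\,\sigma_ye_y^2. \tag{4}$$
Here we used $3a|e_y\Delta_y|\le\frac{\alpha a^2\Delta_y^2}{2\Lambda\sigma_y}+\frac{9\Lambda}{2\alpha}\sigma_ye_y^2$.

We next bound $\sigma_y$. We have $M_\gamma\le h_u(x)$, because $M_\gamma$ counts only the paths from $x$ to $u$ that avoid the earlier nodes of $\gamma$. Lemma 1(a) gives $h_u(x)\max(q_x,\theta)\le\mu$, so $M_\gamma\le\mu r_x/K$ by (2). In the same way, $M_{\gamma y}\le\mu r_y/K$. All rates are at least $K$, and hence $\sigma_y\le2\mu r_{xy}/K$.

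Finally, $g_x$ does not depend on $\omega(x)$, so $a=\mathbb E[g_x^2\mid[\gamma y]]^{1/2}$ for every $y$. The triangle inequality in $L^2$ gives $e_y^2\le\mathbb E[(g-g_x)^2\mid[\gamma y]]$.

Substitute both bounds into (4) and sum over $\gamma$. The events $[\gamma]$ with a common last node $x$ are disjoint and imply $x\in R$. By (1), the total is at most $\frac{12\Lambda\mu}{\alpha K}\mathcal E(g)$. ∎

The lemma yields a Chernoff bound that does not depend on the length of the path.

**Theorem 1.** *Under (2), for every $u$ and $0<\xi\le1$,*
$$\Pr\{|F(u)-q_u|>\xi\max(q_u,\theta)\}\le2\exp\Big(-\frac{\xi^2K}{108\Lambda}\Big).$$

*Proof.* Take $\alpha=\xi/3$ and $\Phi=\frac{\alpha K}{12\Lambda\mu}(\pm(f-q_u)-\alpha f)$. By Lemma 2, the self-adjoint operator $\mathcal L+\Phi$ is negative semidefinite. The Feynman–Kac formula gives
$$\mathbb E\exp\Big(\int_0^1\Phi(\omega_\tau)\,d\tau\Big)=\langle1,e^{\mathcal L+\Phi}1\rangle\le1.$$
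By Markov's inequality, for each sign, the event $\pm(F(u)-q_u)>\alpha(F(u)+\mu)$ has probability at most $\exp(-\alpha^2K/12\Lambda)$. If neither event occurs, then $|F(u)-q_u|\le2\alpha\mu/(1-\alpha)\le\xi\mu$. ∎

### 4.3 Sample Size

In a stream, the samples from $Q(x,\cdot)$ must be collected before the process starts. The next lemma tells us how many to collect.

**Lemma 3.** *Let $b_x\ge\max(q_x,\theta)$. The probability that $F(x)\le2b_x$ and $x$ draws more than $7b_x\lambda_x$ samples is at most $e^{-K}$.*

*Proof.* Generate in advance the successive samples $y_1,y_2,\dots$ of $x$, together with exponential lifetimes $H_i$ of rate $r_{xy_i}$. The pick $y_i$ is kept until $x$ has spent a further time $H_i$ in $R$. This is the same chain, by memorylessness. The $H_i$ are independent and identically distributed, and
$$\mathbb E\,e^{-r_xH_1}=1-\frac{r_x}{\lambda_x}\sum_yP(x,y)\frac{r_{xy}}{r_{xy}+r_x}\le e^{-r_x/(2\lambda_x)}.$$
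Let $N=\lceil6b_x\lambda_x\rceil\le7b_x\lambda_x$. The event in the lemma implies $H_1+\dots+H_N\le2b_x$. By Markov's inequality, this has probability at most $e^{2b_xr_x-Nr_x/(2\lambda_x)}\le e^{-b_xr_x}\le e^{-K}$. ∎

## 5 Finding Threshold-based Influential Nodes

Condition (2) asks for rough values of the influences that we want to estimate. We obtain them progressively, lowering the threshold by a factor $B=(n/T)^{1/p}$ in each pass. We then show that no algorithm can lower it much faster.

### 5.1 Lowering the Threshold Pass by Pass

Let $p\le\lceil\log n\rceil$ and $\theta_j=B^{-j}$. Let $K=C\epsilon^{-2}\log^2n$ for a large constant $C$.

> **Algorithm 1.** Set $b_x=1$ for all $x$. For $j=1,\dots,p$:
> 1. Set $r_x=\lceil3KB/b_x\rceil$ for all $x$.
> 2. In one pass, collect for every $x$ one sample from $P(x,\cdot)$ and at least $7b_x\lambda_x$ samples from $Q(x,\cdot)$.
> 3. Run the rerouting process on these samples, and fail if they run out.
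> 4. Set $b_x=2\max(F(x),\theta_j)$ for all $x$.
>
> Return the estimates $\hat I_u=nF(u)$.

We will show that, before pass $j$,
$$\max(q_x,\theta_{j-1})\le b_x\le3\max(q_x,\theta_{j-1})\quad\text{for all }x. \tag{5}$$
Step 2 needs care, because $\lambda_x$ is not known when the pass begins.

**Lemma 4.** *If (5) holds, Step 2 can be carried out in $\tilde O(nKB)$ bits, with failure probability at most $ne^{-K}$.*

*Proof.* We have $b_xr_x\le4KB$, and so both $q_yr_y$ and $\theta_{j-1}r_y$ are at most $4KB$. By (5) and Lemma 1(b),
$$\sum_xb_x\lambda_x\le\sum_xb_xr_x+6\sum_yq_yr_y+3\sum_{x,y}P(x,y)\,\theta_{j-1}r_y\le40(n+1)KB.$$
Call the right-hand side $Z$. The samples of $s$ need no input, and Fact 2 supplies the samples from $P(x,\cdot)$.

In the first pass, all rates are equal, so $Q=P$ and $\lambda_x\le8KB$. We run $\lceil56KB\rceil$ further samplers for each node, and we also record every $W_x$.

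In a later pass, put $A=n\max_xW_x$ and $m_x=\lceil Ab_x/W_x\rceil$ for the nodes with $W_x>0$. Consider the vector with entries $m_x\,r_{xy}\,w_{yx}$, indexed by pairs $(x,y)$. Each stream update changes one entry by a known integer. Since $b_x\ge1/n$, the entries of row $x$ have a sum in $[Ab_x\lambda_x,\,2Ab_x\lambda_x]$.

Draw $\lceil28Z\rceil$ samples from this vector. Row $x$ receives at least $14b_x\lambda_x$ of them in expectation, and $b_x\lambda_x\ge K$. By the Chernoff bound, it receives fewer than $7b_x\lambda_x$ with probability at most $e^{-K}$. Given their rows, the samples are independent and have the laws $Q(x,\cdot)$. ∎

**Theorem 2.** *Algorithm 1 uses $p$ passes and $\tilde O(\epsilon^{-2}n(n/T)^{1/p})$ bits. With probability at least $1-1/n$, it achieves $|\hat I_u-I_u|\le\frac\epsilon4\max(I_u,T)$ for all $u$, and so solves the threshold task.*

*Proof.* Condition (5) holds for $j=1$. If it holds for $j$, then $b_x\le3B\max(q_x,\theta_j)$, which gives (2) with $\theta=\theta_j\ge1/n$. Apply Theorem 1 with $\xi=\epsilon/4$, and Lemma 3, to the process with an unlimited supply of samples. Together with Lemma 4, they show that, with probability at least $1-n^{-3}$, the collected samples suffice and
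$$|F(x)-q_x|\le\tfrac\epsilon4\max(q_x,\theta_j)\quad\text{for all }x.$$
This implies (5) for $j+1$. Since $\theta_p=T/n$, the theorem follows by the union bound.

Finite precision causes no difficulty. The next node to reroute is chosen in proportion to integer rates, and the waiting times enter $F$ only through sums. They can therefore be rounded to $O(\log n)$ bits with an error of $n^{-c}$ for any constant $c$, which a slightly smaller $\xi$ absorbs. ∎

### 5.2 A Matching Lower Bound

Both of our multi-pass lower bounds use *layered streams*. There are disjoint sets of nodes $L_0,\dots,L_p$, and $|L_i|=N$ for $i<p$. The stream consists of segments $X_p,X_{p-1},\dots,X_0$, in this order. Segment $X_i$ is determined by a random object $Y_i$, and the $Y_i$ are independent.

* $Y_0$ is a uniform node $a_0\in L_0$, and $X_0$ attaches followers to $a_0$.
* For $i\ge1$, every $x\in L_{i-1}$ has $d_i$ *slots*. The object $Y_i$ includes an endpoint $e_i(x,c)\in L_i$ for each slot $c$, and a *marked slot* $c_x$. All these choices are uniform and independent. Segment $X_i$ gives each slot a weight, which is added to the edge from $e_i(x,c)$ to $x$.

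Put $f_i(x)=e_i(x,c_x)$ and $a_i=f_i(a_{i-1})$.

Since the input is random, we may fix the coins of the algorithm. Let $\Pi$ be the list of its memory states at the ends of all segments in all passes. For a random node $a$ of a layer, let $\delta(a\mid Z)$ be the expected total variation distance between the law of $a$ given $Z$ and the uniform law on that layer. By convexity, $\delta(a\mid Z)$ can only grow when information is added to $Z$. We write $Y_{-i}=(Y_j)_{j\ne i}$, and $\mathbb I$ denotes mutual information in bits.

**Lemma 5.** *Let $\delta_i$ be the average of $\delta(f_i(x)\mid\Pi,Y_{-i})$ over $x\in L_{i-1}$. For a $p$-pass algorithm, $\delta(a_p\mid\Pi)\le\delta_1+\dots+\delta_p$.*

*Proof.* Let $\Pi_i$ consist of $a_0,\dots,a_{i-1}$ and the states recorded before $X_i$ is read in pass $i+1$. In particular, $\Pi_p$ contains all of $\Pi$. Put $\eta_i=\delta(a_i\mid\Pi_i)$, so that $\eta_0=0$.

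Fixing $\Pi_i$ imposes conditions of two kinds. Either reading $X_j$ takes one given state to another, or $Y_j$ yields a given $a_j$ from a given $a_{j-1}$. Each condition concerns a single $Y_j$, so the $Y_j$ remain independent given $\Pi_i$.

Segment $X_i$ is not read between the moments that define $\Pi_{i-1}$ and $\Pi_i$. Hence $Y_i$ has the same law given $\Pi_i$ as given $\Pi_{i-1}$. Let $D(\Pi_{i-1},x)\in[0,1]$ be the distance from uniform of $f_i(x)$ given $\Pi_{i-1}$. Then $\eta_i=\mathbb E\,D(\Pi_{i-1},a_{i-1})$.

Replacing $a_{i-1}$ by an independent uniform node changes this expectation by at most $\eta_{i-1}$. The result is at most $\delta_i$, because $\Pi_{i-1}$ is a function of $(\Pi,Y_{-i})$. Thus $\eta_i\le\eta_{i-1}+\delta_i$. ∎

**Lemma 6.** *The average of $\delta(e_i(x,c)\mid\Pi,Y_{-i})$ over all slots $(x,c)$ is at most $\sqrt{pS/(Nd_i)}$.*

*Proof.* Given $Y_{-i}$, the list $\Pi$ is determined by the $p$ states in which the algorithm leaves $X_i$. The endpoints are independent, so $\sum_{x,c}\mathbb I(e_i(x,c);\Pi\mid Y_{-i})\le pS$. Apply Pinsker's inequality and Jensen's inequality. ∎

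**Theorem 3.** *For $16\le T\le n/2$ and $p\le n/8$, every $p$-pass algorithm for the threshold task uses $\Omega(n(n/T)^{1/p}/p^4)$ bits.*

*Proof.* Take $N=\lfloor n/8p\rfloor$ and $|L_p|=\lceil n/4\rceil$. The remaining nodes, at least $n/2$ of them, follow $a_0$. Let $d_i=d=\lfloor(n/2T)^{1/p}\rfloor$, and give every slot weight 1. Then $I_{a_p}\ge n/(2d^p)\ge T$.

An RR set meets $L_p$ at most once, so $\sum_{u\in L_p}I_u\le n$. A correct answer therefore contains $a_p$ and at most $2n/T\le|L_p|/2$ nodes of $L_p$. Success with probability $\frac23$ requires $\delta(a_p\mid\Pi)\ge\frac16$.

Here the marked slots do not affect the stream, so Lemma 6 gives $\delta_i\le\sqrt{pS/(Nd)}$. By Lemma 5, $S\ge Nd/(36p^3)$. Finally, $d\ge\frac14(n/T)^{1/p}$. ∎

**Remark.** Theorem 2 has no analogue under the Independent Cascade model. Take a directed graph on $n/5$ nodes with terminals $u$ and $v$, attach $4n/5$ followers to $v$, and let all probabilities be 1. Then $I_u\ge4n/5$ if $u$ reaches $v$, and $I_u\le n/5$ otherwise. Directed reachability needs $n^{2-o(1)}$ bits with $o(\sqrt{\log n})$ passes [5], and so does the threshold task with $T=n/2$.

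## 6 Finding the Top-K Most Influential Nodes

Theorem 2 with $T=1$ solves the top-$k$ task for all $k$ at once. With $\tilde O(n)$ bits, it takes $O(\log n/\log\log n)$ passes. In this section, we show that for small $k$ the right number of passes is $k$.

### 6.1 One Pass for Each Rank

The intuition is that polling consumes samples fastest at the most influential node. We find that node, store its incoming edges in the next pass, and repeat. Let $\xi=\epsilon/32$ and $K=\lceil C\xi^{-2}\log n\rceil$ for a large constant $C$. Let $\mathcal D(u)$ be the number of polls so far whose RR sets contain $u$.

> **Algorithm 2.** Set $A=\emptyset$. For $j=1,\dots,k$:
> 1. In one pass, store all weights $w_{yx}$ with $x\in A$, and collect $K$ samples from $P(x,\cdot)$ for every $x\in V\setminus A$.
> 2. Starting from $\mathcal D=0$, run polls that use each sample at most once. Stop after the first poll at which some $v_j\in V\setminus A$ has $\mathcal D(v_j)=K$, and let $M$ be the number of polls.
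> 3. Add $v_j$ to $A$.
>
> Return the estimates $\hat I_u=n\mathcal D(u)/M$ from the last round.

**Theorem 4.** *Algorithm 2 solves the top-$k$ task with probability at least $1-1/n$, in $k$ passes and $\tilde O(n(k+\epsilon^{-2}))$ bits.*

*Proof.* A poll uses one sample of each node in its RR set, so the samples never run out. We may regard the polls of a round as the beginning of an infinite independent sequence. By the Chernoff bound and the union bound, with probability at least $1-1/n$, we have
$$|\mathcal D(u)-Mq_u|\le\xi\max(Mq_u,K)$$
in all rounds, for all $u$, and after every number $M\le2nK$ of polls. Since $q_u\ge1/n$, every round then stops within $2nK$ polls.

When round $j$ stops, $Mq_{v_j}\ge K/2$, and $Mq_u\le2K$ for all $u\notin A$. Taking $u=v_k$ gives $I_{v_j}\ge I_{v_k}/4$ for all $j\le k$, and hence $I^k\ge I_{v_k}/4$. In the last round, $nK/M\le2I_{v_k}\le8I^k$. Therefore $|\hat I_u-I_u|\le8\xi\max(I_u,I^k)$, and Fact 1 applies. ∎

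Thus the most influential node can be tracked without the graph. This is already impossible for the runner-up.

**Theorem 5.** *Every one-pass algorithm for the top-2 task uses $\Omega(n^2)$ bits.*

*Proof.* Let $N=\lfloor(n-2)/8\rfloor\ge2$, and let $z$ be an $N\times N$ bit matrix. Create a node $x$ for each row, and nodes $(c,0)$ and $(c,1)$ for each column $c$. The stream first gives weight 1 to the edge from $(c,z_{xc})$ to $x$, for all $x$ and $c$.

To retrieve one entry $z_{xc}$, append $5N$ followers of $x$, and one follower of each of $(c,0)$ and $(c,1)$. Now $I_x=5N+1$, the node $(c,z_{xc})$ has influence in $(7,8]$, and every other node has influence at most 7. The node $(c,1-z_{xc})$ has influence at most 3, so a correct answer reveals $z_{xc}$. A message from which any chosen one of $N^2$ bits can be recovered with probability $\frac23$ has length $\Omega(N^2)$ [16]. ∎

### 6.2 Hiding a Chain of Influential Nodes

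We now show that no pass can be saved. Let $2\le k\le\frac12\log\log n$, let $p=k-1$, and let $n$ be large. We build a layered stream in which $a_0,\dots,a_p$ are the only nodes of large influence.

Put $N=\lfloor n/(k+1)\rfloor$ and $\ell=7\log n$. Let $t_p$ be the smallest power of two that is at least $(3\ell)^k$. Let $\rho$ be the largest power of two with $\rho^{2^p}\le N$. Define
$$\beta=\rho/t_p,\qquad t_i=\rho^{2^{p-i}}/\beta,\qquad\text{so that}\quad t_{i-1}=\beta\,t_i^2.$$
We have $\rho=\Omega(n^{2\cdot2^{-k}}/k)$, $n^{2^{-k}}\ge2^{\sqrt{\log n}}$ and $t_p=2^{O((\log\log n)^2)}$. Hence, for large $n$,
$$\beta\ge n^{2^{-k}}\log n. \tag{6}$$
In particular, the $t_i$ are powers of two and $t_p\le\dots\le t_0\le N$.

Every layer has $N$ nodes, $a_0$ receives $t_0$ followers, and unused nodes are isolated. A node $x\in L_{i-1}$ has $d_i=t_{i-1}$ slots. The object $Y_i$ contains the following further independent choices.

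* Each $x\in L_{i-1}$ is *idle* with probability $1/(10p)$, and *active* otherwise.
* Each slot has a uniform *owner* in $\{1,\dots,t_i\}$ and a uniform bit $U_{xc}$.

Segment $X_i$ consists of $t_i$ consecutive blocks of unit increases, each listed in a fixed order. The first block gives every slot a base weight of 1. The marked slot of an active node then receives one unit in *every* block. Any other slot receives one unit in the block of its owner if $U_{xc}=1$, and nothing more if $U_{xc}=0$. Thus $t_{i-1}\le W_x\le3t_{i-1}$.

**Lemma 7.** *With probability at least $0.9-1/n$, the only correct answer is $\{a_0,\dots,a_p\}$.*

*Proof.* Say that a slot of $x$ with weight $w$ *carries* $I_xw/W_x$. The network is acyclic, so for $i\ge1$ the influence of $u\in L_i$ is 1 plus the amount carried by the slots with endpoint $u$.

With probability at least $0.9$, all of $a_0,\dots,a_{p-1}$ are active. Then $I_{a_0}\ge t_0$ and $I_{a_i}\ge I_{a_{i-1}}t_i/(3t_{i-1})$, so $I_{a_i}\ge t_i/3^i\ge3\ell^k$ for every $i$.

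We prove by induction on $i$ that, outside an event of total probability $1/n$,
$$I_{a_i}\le\ell^{i+1}t_i,\qquad I_u\le\ell^{i+1}\quad\text{for }u\in L_i\setminus\{a_i\}.$$
This is clear for $i=0$. For the inductive step, fix $Y_0,\dots,Y_{i-1}$ and all of $Y_i$ except the endpoints. The marked slot of $a_{i-1}$ carries at most $2\ell^it_i$. Every other slot carries at most $2\ell^i$, and all slots together carry at most $n$.

The endpoints are independent and uniform. So the amount that a fixed $u\in L_i$ receives from these other slots has mean at most $n/N\le2\ell^i$. By the Chernoff bound, it exceeds $4\ell^i\log n$ with probability at most $n^{-2}$. If this happens for no $u\in L_i$, both inequalities hold for $i$.

Thus the $k$ nodes of the chain have influence at least $3\ell^k$, and all other nodes have influence at most $\ell^k$. ∎

### 6.3 No Pass Can Be Saved

It remains to show that a small memory learns little about the marked slots. Let $d_H^2(\nu,\nu')=\frac12\|\sqrt\nu-\sqrt{\nu'}\|_2^2$ be the squared Hellinger distance. We use two standard facts [2]. First, the total variation distance is at most $\sqrt2\,d_H$. Second, if $U$ is a uniform bit and $\Sigma$ has law $\nu_U$ given $U$, then $\mathbb I(U;\Sigma)\ge d_H^2(\nu_0,\nu_1)$.

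The next lemma is due to Jayram [10]. We include its short proof, writing $[t]=\{1,\dots,t\}$.

**Lemma 8.** *Let $t$ be a power of two. Let $\nu_A$, for $A\subseteq[t]$, be distributions such that $\nu_A\nu_{A'}=\nu_\emptyset\nu_{A\cup A'}$ pointwise whenever $A\cap A'=\emptyset$. Then $d_H^2(\nu_\emptyset,\nu_{[t]})\le4\sum_jd_H^2(\nu_\emptyset,\nu_{\{j\}})$.*

*Proof.* The hypothesis gives $d_H(\nu_A,\nu_{A'})=d_H(\nu_\emptyset,\nu_{A\cup A'})$ for disjoint sets. Take a partition of $[t]$ into an even number $m$ of parts $A_j$, and put $v_j=\sqrt{\nu_{A_j}}-\sqrt{\nu_\emptyset}$. Then $\sum_{i<j}\|v_i-v_j\|^2\le m\sum_j\|v_j\|^2$.

A random perfect matching of the parts contains each pair with probability $1/(m-1)$. So merging the parts along some matching multiplies $\sum_j\|v_j\|^2$ by at most $m/(m-1)$. Start from singletons and repeat. The total factor is less than $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

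**Lemma 9.** *For the stream of Section 6.2, $\delta_i=O\big(p\sqrt{S/(N\beta)}\big)$ for every $i$.*

*Proof.* Write $t=t_i$ and $d=d_i=\beta t^2$. Fix $Y_{-i}$ and all endpoints $e_i$. Let $\Sigma$ be the list of the $pt$ memory states at the ends of the blocks of $X_i$. It determines $\Pi$.

Let $Z$ list the idle nodes, the marked slots and the owners in $Y_i$. The bits $U_{xc}$ are independent given $Z$, so $\sum_{x,c}\mathbb I(U_{xc};\Sigma\mid Z)\le ptS$. Put $J_{xc}=\mathbb I(U_{xc};\Sigma\mid Z,\ x\text{ idle})$. Each node is idle with probability $1/(10p)$, and therefore
$$\frac1{Nd}\sum_{x,c}J_{xc}\le\frac{10p^2tS}{Nd}. \tag{7}$$

Fix a slot $(x,c)$. Let $z$ be a value of $Z$ with three items omitted: the status of $x$, the marked slot $c_x$ and the owner of $(x,c)$. For $A\subseteq[t]$, let $\nu_A$ be the law of $\Sigma$ given $z$ in the following experiment. Exactly the blocks in $A$ add a unit to the slot $(x,c)$ beyond its base weight, and the other slots of $x$ behave as they do when $x$ is idle.

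Each remaining random bit affects only one block. So the probability of any value of $\Sigma$ is a product of $t$ factors, and the $j$-th factor depends on $A$ only through whether $j\in A$. Hence Lemma 8 applies.

Put $J(z)=\frac1t\sum_jd_H^2(\nu_\emptyset,\nu_{\{j\}})$. The second fact above gives $\mathbb E_zJ(z)\le J_{xc}$. If $x$ is active and $c_x=c$, then $\Sigma$ has law $\nu_{[t]}$. If $x$ is idle, then $\Sigma$ has law $\frac12\nu_\emptyset+\frac1{2t}\sum_j\nu_{\{j\}}$. Comparing both laws with $\nu_\emptyset$, their total variation distance is at most
$$\sqrt{8tJ(z)}+\sqrt{J(z)}\le4\sqrt{tJ(z)}.$$

Now average over $z$. The law of $\Sigma$ given $c_x=c$ is within distance $4\sqrt{tJ_{xc}}$ of the law of $\Sigma$ given that $x$ is idle. The latter law does not depend on $c$. Thus, if $c'$ is a fresh uniform slot, the pairs $(\Sigma,c_x)$ and $(\Sigma,c')$ are within distance $\frac8d\sum_c\sqrt{tJ_{xc}}$. By (7) and Jensen's inequality, the average of this distance over $x$ is at most
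$$8\sqrt{\frac{10p^2t^2S}{Nd}}=8p\sqrt{\frac{10S}{N\beta}}.$$

This holds for every value of $Y_{-i}$ and $e_i$. So, at this cost, we may replace $f_i(x)=e_i(x,c_x)$ by $e_i(x,c')$ in the definition of $\delta_i$. By Lemma 6, what remains is at most $\sqrt{pS/(Nd)}\le\sqrt{pS/(N\beta)}$. ∎

Combining the lemmas, we obtain the counterpart of Theorem 4.

**Theorem 6.** *For all large $n$ and $2\le k\le\frac12\log\log n$, every $(k-1)$-pass algorithm for the top-$k$ task uses at least $n^{1+2^{-k}}$ bits. Consequently, for constant $\epsilon$ and $\tilde O(n)$ bits of memory, the task takes exactly $k$ passes.*

*Proof.* By Lemma 7, for some fixing of its coins, the algorithm identifies $a_p$ with probability at least $\frac23-0.1-\frac1n\ge\frac12+\frac1N$. Hence $\delta(a_p\mid\Pi)\ge\frac12$. Lemmas 5 and 9 give $S=\Omega(N\beta/p^4)$. By (6), this exceeds $n^{1+2^{-k}}$ for large $n$. Finally, $n^{2^{-k}}\ge2^{\sqrt{\log n}}$ grows faster than every power of $\log n$, while Theorem 4 uses $k$ passes and $\tilde O(n)$ bits. ∎

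## 7 Conclusions and Future Work

In this paper, we studied how much of an update stream must be stored to find influential individuals under the LT model. For a threshold $T$, the memory needed with $p$ passes is $n(n/T)^{1/p}$, up to logarithmic factors. For the top $k\le\frac12\log\log n$ nodes, nearly linear memory requires exactly $k$ passes.

We have not determined the number of passes for larger $k$. The limit of order $\log\log n$ comes from the relation $t_{i-1}=\beta t_i^2$, which keeps the marked slots out of reach of $\ell_2$ heavy hitter sketches [17]. Can such sketches solve the top-$k$ task in $O(\log\log n)$ passes whenever $k$ is polylogarithmic? The exact memory needed with $k-1$ passes, for $k\ge3$, is also open.
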